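# Weakest Bidder Types and the Equilibrium Limits of Core-Selecting Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A core-selecting combinatorial auction chooses an outcome in the core of the submitted bids. We determine, for all payment rules at once, what this guarantees about true values in the worst case when privately informed bidders act strategically. Suppose that bids must lie in known *type spaces* that determine each value up to a factor $H$, where $H=\infty$ means that nothing is known about values. We construct a market with $n$ single-minded bidders, known bundles, and independent values in which *every* sealed-bid core-selecting auction, in *every* Bayes-Nash equilibrium without overbidding, attains at most a $1/H+O(\log n/n)$ fraction of the optimal welfare. The term $1/H$ is what the bidders' weakest types already guarantee, and the bound is tight up to a logarithmic factor for all $H$. In a variant of the market with $H=\infty$, every such equilibrium earns only an $O(\log n/n)$ fraction of the VCG revenue. For comparison, the best factor within which arbitrary randomized auctions can approximate the true core in expectation is $1+\ln H$ in large markets, and $(1+o(1))\ln n$ with no information. Insisting on the core of the bids therefore makes the worst-case approximation of the true core exponentially worse.

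## 1 Introduction

The Vickrey-Clarke-Groves (VCG) auction is efficient and incentive compatible (IC), but when items are complements its winners may pay less than the losers offered. *Core-selecting combinatorial auctions (CAs)* [8, 9] rule this out and have been used in many spectrum sales. Their guarantee concerns the *revealed core*, which is defined by the bids. Their purpose is to come close to the *true core*, which is defined by the values and which entails both efficiency and competitive revenue.

Under complete information, core-selecting CAs have equilibria in the true core [4, 9]. Under incomplete information the evidence is mixed and comes mostly from very small markets. Goeree and Lien [12] show that a standard core-selecting rule can end up further from the true core than VCG. Ausubel and Baranov [2] find environments with the opposite ranking. These results leave open whether some well-chosen core-selecting rule is always reasonably close to the true core.

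Prasad, Balcan, and Sandholm [22] add an ingredient to this question. They give the auction designer *type spaces*, which are constraints that the bidders' values are known to satisfy. They show that the existence of an IC core-selecting CA depends on whether the prices set by the *weakest types* lie in the core. In their experiments this rarely happens, and they leave the equilibrium analysis of their auctions open.

In this paper we show that, in the worst case, the weakest types account for essentially all of the welfare that a core-selecting CA can secure in equilibrium.

### 1.1 Our Contributions

Say that type spaces have *spread* $H$ if they determine each value up to a factor $H$. Throughout, bids must lie in the type spaces.

First, we prove an impossibility theorem for all sealed-bid core-selecting CAs (Theorem 1). There is a single market, with independent values and single-minded bidders who bid on known bundles, in which every equilibrium without overbidding of every such auction obtains at most a $1/H+O(\log n/n)$ fraction of the optimal welfare. The auction may be randomized, asymmetric, and tailored to the prior, and the designer may pick the equilibrium. With no information about values, this is within a logarithmic factor of what one guarantees by serving only the best single bidder. In a variant of that market, core selection also loses a factor $\Omega(n/\log n)$ in revenue *relative to VCG*. A matching welfare guarantee of $\max\{1/H,\,1/(4n+2)\}$ holds for arbitrary valuations (Proposition 5).

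Second, we show that for finite $H$ neither multiple rounds nor overbidding removes the factor $1/H$ (Theorem 6). This follows from a classical public goods argument and has the weaker error term $O(n^{-1/4})$.

Third, we determine how close one can get to the true core without insisting on the revealed core (Theorems 7 and 8). These benchmarks adapt known random pricing techniques. The table gives the best worst-case approximation factors to the true core, in expectation.

| | Spread $H$, $n\to\infty$ | No information about values |
|---|---|---|
| Sealed-bid core-selecting CAs, no overbidding | $H$ | $\Omega(n/\log n)$ and $O(n)$ |
| Arbitrary auctions (attained by IC auctions) | $1+\ln H$ | $(1+o(1))\ln n$ |

Finally, we observe that for single-minded bidders any core-selecting rule attains the optimal factor $1+\ln H$ when the weakest types are *overstated* by a random factor (Proposition 9). This assumes that bidders do not overbid and that they participate whenever they can afford the minimum bid.

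### 1.2 Related Work

**Weakest types.** The weakest-type auction is due to Krishna and Perry [14]. Balcan, Prasad, and Sandholm [3] give a prior-free version and randomize it to obtain revenue guarantees. Its connection to the core is due to [22].

**Equilibria of core-selecting CAs.** The closest earlier result is that of Goeree and Lien [12], who rule out exact implementation of the true core and exhibit welfare and revenue losses for a particular rule with three bidders. Bünz, Lubin, and Seuken [6] search computationally for rules with good equilibria. Sano [23] shows that reserve prices can improve efficiency in a three-bidder model. The *worst* equilibrium of the pay-as-bid CA is known to be very inefficient, because bidders can miscoordinate [10, 13]. Those examples have complete information, so they also have efficient equilibria. Our bound applies to the best equilibrium of the best rule.

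**Free riding.** Small bidders who must jointly outbid a large one face a public goods problem. Mailath and Postlewaite [16] show that efficient provision fails in large populations. Al-Najjar and Smorodinsky [1] bound the total influence of $k$ independent agents by order $\sqrt k$. Nitzan and Romano [21] show that an uncertain cost undermines voluntary contributions. We use the ideas of pivotality and threshold uncertainty from these works. Our main technical step is to generate the uncertainty from independent strategic bidders, in a way that no payment rule can undo. This brings total contributions down to order $\log k$.

**Truthful auctions with competitive revenue.** Goel, Khani, and Paes Leme [11] and Markakis and Tsikiridis [17] approximate core revenue in single-parameter settings. Micali and Valiant [18] obtain logarithmic revenue guarantees in general CAs by adding random fees to VCG, and Theorem 7(b) is essentially their auction. Theorem 7(a) uses random reserve prices as in [15] and a price-scaling integral as in [7].

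## 2 Problem Formulation and Background

There is a set $N=\{1,\dots,n\}$ of bidders and a finite set of items. Bidder $i$ has a value $v_i(S)\ge0$ for each bundle $S$, with $v_i(\emptyset)=0$. An outcome gives the bidders disjoint bundles $S_i$ and charges payments $p_i$. Utilities are $u_i=v_i(S_i)-p_i$, and revenue is $\mathrm{Rev}=\sum_ip_i$. For $C\subseteq N$, let $w(v_C)$ be the maximum welfare that the bidders in $C$ can obtain from the items.

**Type spaces and weakest types.** The designer knows that $v_i$ lies in $\Theta_i=\{v_i:\underline v_i\le v_i\le\overline v_i\}$, where the inequalities hold bundle by bundle. We call $\underline v_i$ the *weakest type* and write $\Theta=\prod_i\Theta_i$. The type spaces have *spread* $H$ if $\overline v_i\le H\underline v_i$ for all $i$. Spread $\infty$ imposes no condition.

The *weakest-type (WT) auction* picks an efficient allocation $S^*$ and charges
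$$p_i^{\mathrm{WT}}=w(\underline v_i,v_{-i})-\sum_{j\ne i}v_j(S_j^*)\ \ge\ \underline v_i(S_i^*).$$
It is a Groves mechanism, so it is IC, and it is individually rational (IR) on $\Theta$. VCG is the case $\underline v_i=0$.

**Core-selecting CAs.** An outcome lies in $\mathrm{core}(b)$ if $0\le p_i\le b_i(S_i)$ for all $i$ and
$$\sum_{i\notin C}p_i\ \ge\ w(b_C)-\sum_{i\in C}b_i(S_i)\qquad\text{for all }C\subseteq N.\tag{1}$$
The case $C=N$ says that the allocation maximizes the sum of bids. A *sealed-bid core-selecting CA* is any map from bids $b\in\Theta$ to a possibly random outcome in $\mathrm{core}(b)$. Examples are pay-as-bid, the minimum-revenue rules of [8, 9], and the rules of [22], which minimize revenue over the part of the core above WT prices.

**Equilibrium.** Values are independent and drawn from a common prior. An *equilibrium* is a Bayes-Nash equilibrium in possibly mixed strategies. It has *no overbidding* if $b_i\le v_i$ almost surely for every $i$. Its *efficiency* is its expected welfare divided by $\mathbb E[w(v)]$.

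**The approximate true core.** A random outcome with nonnegative expected utilities is in the *$\alpha$-core* of $v$ if
$$\mathbb E\Big[\mathrm{Rev}+\sum_{i\in C}u_i\Big]\ \ge\ \frac{w(v_C)}{\alpha}\qquad\text{for all }C\subseteq N.$$
It is in the *ex-ante $\alpha$-core* if this holds after both sides are averaged over the prior. Taking $C=N$ shows that even the ex-ante condition requires efficiency at least $1/\alpha$.

**Single-minded markets.** In a single-minded market each bidder wants one publicly known bundle. Values and bids are then numbers, and type spaces are intervals. We describe such a market by saying which pairs of bidders *conflict*. Any conflict graph is realized by creating one item per conflicting pair. We use two facts about core outcomes.

- **(F1)** Losers pay nothing and winners pay at most their bids.
- **(F2)** If replacing a winner $i$ by a loser $j$ keeps the allocation feasible, then $p_i\ge b_j$. This is (1) with $C=N\setminus\{i\}$.

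## 3 Impossibility of Approximately Efficient Core-Selecting CAs

**Theorem 1.** *For all sufficiently large $n$, the following hold with absolute constants.*

*(a) For every $H\in(1,\infty]$ there is a single-minded market with $n$ bidders, independent values, and type spaces of spread $H$, in which every equilibrium without overbidding of every sealed-bid core-selecting CA has efficiency at most*
$$\frac1H+O\Big(\frac{\log n}{n}\Big).$$
*For $H=\infty$, every type space is $[0,\infty)$.*

*(b) There is a single-minded market with $n$ bidders, independent values, and type spaces $[0,\infty)$, in which every such equilibrium earns in expectation an $O(\log n/n)$ fraction of the expected revenue of VCG under truthful bidding.*

*In both markets each bidder has at most two possible values.*

The idea is as follows. There are $k$ local bidders who win only if their total bid, in excess of their weakest types, reaches a threshold $T$ of order $\log k$. The core forces them to pay this threshold. It also forces the auction to serve a local bidder who bids almost her weakest type, whenever the others reach $T$ without her. So she will pay more only to the extent that she is pivotal. If $T$ has a smooth distribution, too few bidders are pivotal to cover it.

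The difficulty is that $T$ is made of other bidders' equilibrium bids. A payment rule might induce those bidders to pool, which would create an atom on which the local bidders could coordinate. We therefore build two sources of randomness and show that an equilibrium can disable at most one of them.

### 3.1 The Market

Let
$$k=\lceil n/2\rceil,\qquad d=\lceil24\ln k\rceil,\qquad R=30(d+1),\qquad \ell=\frac1{H-1},$$
with $\ell=0$ if $H=\infty$. Note that $\ell/(\ell+1)=1/H$.

Some bidders belong to one of two *sides*, $L$ and $G$. Every bidder on side $L$ conflicts with every bidder on side $G$. The only other conflicts are those listed below.

- There are $k$ **locals** on side $L$. Local $i$ has value $\ell+\theta_i$, where $\theta_i=0$ with probability $1/k$ and $\theta_i=1$ otherwise.
- There are two **globals** on side $G$. They conflict with each other, and both have value $k\ell+2R$.
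- Each side has $2d$ **gadgets**. Of these, $d$ have size $30$, and the others have sizes $30\cdot2^{-1},\dots,30\cdot2^{-d}$. The sizes on each side sum to less than $R$. A gadget of size $c$ consists of four mutually conflicting bidders. With $a=10c\ell$, they are:
  - two **holders** of value $a+c$, who belong to the gadget's side;
  - a **raider**, on neither side, whose value is $a$ (*low*) or $a+10c$ (*high*) with equal probability;
  - an **anchor** of value $a$, on neither side.
- For part (b) only, we take $H=\infty$ and add a **large bidder** on side $G$. Her value is $0$ or $2k$ with equal probability.

If $H<\infty$, the type space of a local is $[\ell,\ell+1]$, that of a raider or anchor is $[a,a+10c]$, and that of a global or holder of value $\nu$ is $[\nu/H,\nu]$. All have spread $H$. If $H=\infty$, all type spaces are $[0,\infty)$. The market has $k+O(\log k)$ bidders, and we add bidders of value zero to reach $n$.

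Fix any sealed-bid core-selecting CA and any equilibrium without overbidding. The bids of different bidders are independent. Anchors and low raiders bid exactly $a$. We use the following notation.

- Local $i$ bids $\ell+y_i$, where $0\le y_i\le\theta_i$, and $Y=\sum_iy_i$.
- The higher global bid is $g$. The large bidder bids $s$, with $s=0$ in part (a).
- In gadget $\gamma$ of size $c$, the raider bids $r_\gamma$ and the higher holder bid is $h_\gamma$. We set $z_\gamma=(h_\gamma-r_\gamma)^+\in[0,c]$.
- $Z_L$ and $Z_G$ are the sums of $z_\gamma$ over the gadgets of each side, and $A=\sum_\gamma r_\gamma$ is summed over all gadgets.

The best allocation with no winner from side $G$ has total bid $A+W_L$, and the best with no winner from side $L$ has total bid $A+W_G$, where
$$W_L=k\ell+Y+Z_L,\qquad W_G=g+s+Z_G.$$
Say that *$G$ wins* if some bidder on side $G$ wins, and that *$L$ wins* otherwise. A side wins if its $W$ is strictly larger, and only if its $W$ is weakly larger. If a gadget's side wins and $z_\gamma>0$, then the gadget's raider loses, since replacing her by a holder would raise the total bid.

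### 3.2 Equilibrium Bids Generate a Smooth Threshold

Call two bidders *twins* if they conflict with each other and have the same other conflicts, the same type space, and the same deterministic value $\nu$. The globals are twins, as are the holders of each gadget.

The *critical bid* $\kappa$ of a pair of twins is the maximum total bid attainable by the other bidders, minus the maximum attainable by those who do not conflict with the twins. A twin wins if her bid is strictly above both $\kappa$ and the other twin's bid. She wins only if it is weakly above both. The next lemma is a Bertrand argument that holds under any core-selecting rule.

**Lemma 2.** *If $\Pr[\kappa<\nu]>0$, then the higher of the twins' bids equals $\nu$ almost surely.*

*Proof.* Suppose not. Then the essential infima $t_i,t_j$ of the two twins' bids are both below $\nu$. By independence, a bid slightly below $\nu$ wins with positive probability. So by (F1) both equilibrium utilities $U_i,U_j$ are positive.

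Almost every bid $x$ of twin $i$ is optimal and therefore satisfies $\Pr[b_j\le x]\ge U_i/\nu$. Letting $x$ approach $t_i$ gives $\Pr[b_j\le t_i]>0$. Symmetrically, $\Pr[b_i\le t_j]>0$. Hence $t_i=t_j=:t$, both twins bid $t$ with positive probability, and $t$ is an optimal bid for both.

Let $\omega_i$ be the probability that $i$ wins when both bid $t$. With bid $t$ she wins only if $b_j=t$, and by (F1) and (F2) she then pays exactly $t$. So
$$U_i=(\nu-t)\Pr[b_j=t]\,\omega_i.$$
Bids that approach $t$ from above earn at least $(\nu-t)\Pr[b_j=t]\Pr[\kappa\le t]$ in the limit. Thus $\omega_i\ge\Pr[\kappa\le t]$, and likewise for $j$. But at most one twin wins, so $\omega_i+\omega_j\le\Pr[\kappa\le t]$. It follows that $\omega_i=0$, which contradicts $U_i>0$. ∎

With positive probability all $\theta_i$ are zero. The globals' critical bid is then at most $W_L\le k\ell+R$. Lemma 2 gives $g=k\ell+2R$ almost surely. Therefore $W_L-W_G=Y-T$, where
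$$T=2R+s+Z_G-Z_L\ \in\ [R+s,\ 3R+s].\tag{2}$$

Call a gadget of size $c$ *fair* if, almost surely, $z_\gamma=c$ when its raider is low and $z_\gamma=0$ when she is high.

**Lemma 3.** *On at least one of the two sides, every gadget is fair.*

*Proof.* Consider a gadget $\gamma$ of size $c$ on side $\sigma$, and let $\sigma'$ be the other side. The quantity $\Delta=W_\sigma-W_{\sigma'}-z_\gamma$ depends only on bids outside the gadget.

A high raider who bids slightly above $a+c$ wins for sure. So her equilibrium utility is at least $9c$. Whenever she wins she pays at least $a$, by (F2) applied to the anchor, and so gains at most $10c$. Hence
$$\text{every optimal bid of a high raider loses with probability at most }1/10.\tag{3}$$

Suppose that $\Pr[\Delta\ge0]>1/10$. The holders' critical bid is $r_\gamma+(-\Delta)^+$. It equals $a$ when the raider is low and $\Delta\ge0$, an event of positive probability. By Lemma 2, $h_\gamma=a+c$ almost surely. Any raider bid below $a+c$ then makes $z_\gamma>0$. Whenever $\Delta\ge0$, side $\sigma$ wins and that bid loses. By (3), a high raider bids at least $a+c$ almost surely. So the gadget is fair.

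An unfair gadget therefore has $\Pr[\Delta\ge0]\le1/10$. If side $\sigma$ and the raider both win, then $z_\gamma=0$ and so $\Delta\ge0$. Together with (3), this shows that an unfair gadget satisfies
$$\Pr[\sigma\text{ wins and its raider is high}]\ \le\ \frac12\Big(\frac1{10}+\frac1{10}\Big)=\frac1{10}.$$
Suppose each side had an unfair gadget. Their two raiders are both high with probability $1/4$, and one of the sides always wins. This gives $1/4\le1/10+1/10$, a contradiction. ∎

On a side whose gadgets are all fair, the sum of the $z_\gamma$ is distributed as
$$Z=30(B+V).$$
Here $B$ is binomial with parameters $(d,1/2)$, and $V$ is independent and uniform on $\{0,2^{-d},\dots,1-2^{-d}\}$.

**Lemma 4.** *Let $Z'$ be a constant plus $Z$ or a constant minus $Z$. For every real $x$ and every $y\ge0$,*
$$\Pr[x-y\le Z'\le x]\ \le\ \Big(\frac y{30}+\frac1k\Big)\big(3\Pr[Z'<x]+k^{-3}\big).$$

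*Proof.* Since $Z$ is symmetric about its mean, we may take $Z'=Z$. The interval $[x-y,x]$ contains at most $2^dy/30+1$ points of the support. Each such point $z$ has probability $2^{-d}\Pr[B=j]$, where $j=\lfloor z/30\rfloor$.

If $j\le d/4$, Hoeffding's inequality gives $\Pr[B=j]\le e^{-d/8}\le k^{-3}$. Otherwise $4j\ge d+1$, and
$$\Pr[B=j]=\frac{d-j+1}{j}\Pr[B=j-1]\le3\Pr[Z<x],$$
because $B=j-1$ implies $Z<30j\le x$. Summing over the points and using $2^d\ge k$ completes the proof. ∎

### 3.3 Proof of Theorem 1

Let $X$ be the indicator that $L$ wins, and let $q=\mathbb E[X]$. We first show that $q\le k^{-2}$. Sums over $i$ below range over the locals.

**What the core requires.** Suppose $L$ wins, and apply (1) with $C$ the set of all bidders other than the locals. We have $w(b_C)\ge A+W_G$, and the winning bids in $C$ total at most $A+Z_L$. So the locals pay at least $W_G-Z_L=k\ell+T$. Thus
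$$\sum_i\mathbb E[p_i]\ \ge\ k\ell q+\mathbb E[TX].\tag{4}$$

**What incentives allow.** A local with $\theta_i=1$ can bid slightly above $\ell$. She then wins whenever $Y-y_i>T$, because side $L$ wins and an optimal allocation includes her positive bid. Her equilibrium utility is therefore at least $\Pr[Y-y_i>T]$. A local with $\theta_i=0$ has nonnegative utility. Since a local wins only if $X=1$,
$$\mathbb E[(\ell+\theta_i)X-p_i]\ \ge\ \mathbb E\big[\theta_i\mathbf 1\{Y-y_i>T\}\big].$$
As $X=1$ implies $T\le Y$, we obtain $\mathbb E[p_i]\le\ell q+\Pr[Y-y_i\le T\le Y]$. With (4), this gives
$$\mathbb E[TX]\ \le\ \sum_i\Pr[Y-y_i\le T\le Y].\tag{5}$$

**Few locals are pivotal.** By Lemma 3, choose a side whose gadgets are all fair. Let $\mathcal F$ consist of all bids outside that side's gadgets. Given $\mathcal F$, the numbers $y_i$ and $s$ are fixed, and $T$ is distributed as a constant plus or minus $Z$. Also $\Pr[T<Y\mid\mathcal F]\le\mathbb E[X\mid\mathcal F]$. Lemma 4 yields
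$$\sum_i\Pr[Y-y_i\le T\le Y\mid\mathcal F]\ \le\ \Big(\frac Y{30}+1\Big)\big(3\,\mathbb E[X\mid\mathcal F]+k^{-3}\big).$$
If $Y>3R+s+1$, the left side is zero by (2). Otherwise $Y/30+1\le(3R+s+31)/30\le(R+s)/6$. In both cases the inequality holds with $(R+s)/6$ in place of $Y/30+1$.

Taking expectations, and using (5) and $T\ge R+s$, we get
$$\mathbb E[(R+s)X]\ \le\ \frac12\,\mathbb E[(R+s)X]+\frac{R+2k}{6k^3}.$$
Hence $Rq\le(R+2k)/(3k^3)$, and so $q\le k^{-2}$.

**Part (a).** Each gadget has at most one winner, whose value is at most $10c(\ell+1)$. All gadgets together contribute at most $20R(\ell+1)$ to welfare. The other winners contribute at most $k\ell+2R$ if $G$ wins, and at most $k\ell+k$ if $L$ wins. So expected welfare is at most
$$k\ell+kq+22R(\ell+1).$$
Serving all the locals gives expected welfare $k(\ell+1)-1\ge(k-1)(\ell+1)$. Efficiency is therefore at most
$$\frac{k}{k-1}\cdot\frac{\ell}{\ell+1}+\frac{22R+1}{k-1}=\frac1H+O\Big(\frac{\log n}{n}\Big).$$

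**Part (b).** Now $\ell=0$. Under VCG the large bidder wins when her value is $2k$, and she then pays at least $\sum_i\theta_i-3R$. So expected VCG revenue is at least $(k-1-3R)/2$.

In our equilibrium, the bidders other than the large bidder pay at most the value they receive. In expectation this is at most $kq+22R$.

The large bidder bids zero with probability at least $1/2$, independently of $Y$. In that event $Y>3R$ implies that $L$ wins. Hence $\Pr[Y>3R]\le2q$. When her value is $2k$ she can bid $3R$, which makes $T\ge4R$ and wins whenever $Y\le3R$. Her equilibrium utility is thus at least $(2k-3R)(1-2q)$, so her expected payment is at most $3R+4kq$.

Expected revenue is at most $25R+5kq=O(\log n)$, while that of VCG is $\Omega(n)$. ∎

### 3.4 Tightness and Scope

**Proposition 5.** *Consider arbitrary valuations, type spaces of spread $H$, and an equilibrium without overbidding of a sealed-bid core-selecting CA. The outcome is almost surely in the $H$-core, and efficiency is at least $\max\{1/H,\,1/(4n+2)\}$. Under pay-as-bid, the outcome is also in the ex-ante $4n$-core.*

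*Proof.* Since $v_i/H\le\underline v_i\le b_i\le v_i$, constraint (1) gives
$$\mathrm{Rev}+\sum_{i\in C}u_i\ \ge\ w(b_C)\ \ge\ w(v_C)/H.$$

For the bounds in $n$, let bidder $i$ deviate to the bundle-wise maximum $b_i'=\max\{\underline v_i,v_i/2\}\in\Theta_i$. She receives a bundle $S$ with $b_i'(S)\ge\frac12\max_{S'}v_i(S')-w(b)$. Her utility is at least $v_i(S)-b_i'(S)\ge b_i'(S)-\underline v_i(S)$, and $\underline v_i(S)\le w(b)$. Summing the equilibrium conditions over $C$ gives
$$\sum_{i\in C}\mathbb E[u_i]\ \ge\ \tfrac12\,\mathbb E[w(v_C)]-2n\,\mathbb E[w(b)].$$
Welfare is at least $\sum_{i\in N}u_i$ and at least $w(b)$, so $C=N$ gives the efficiency bound. Under pay-as-bid $w(b)=\mathrm{Rev}$, which gives the last claim. ∎

So the best worst-case efficiency is $(1+o(1))/H$ whenever $H=o(n/\log n)$.

**Equilibria exist.** Under every minimum-revenue rule, including those of [22], our markets have an equilibrium in which the locals bid $\ell$ and everyone else bids truthfully. Side $G$ then wins, and a local could win only by paying more than her value.

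To check the other bidders, consider the following prices. The winning global pays her bid, the large bidder pays zero, and each gadget's winner pays the second-highest bid among its members outside side $L$. By (F2), no core price is lower. Lowering the winners' bids to these prices leaves the allocation optimal, which implies (1). So these are the minimum-revenue core prices, and they equal both the VCG and the WT prices. Any winning bid pays at least the VCG price, so truthful bidding is optimal for these bidders.

**The restrictions on bids.** Some restriction on overbidding is needed in our market when $H=\infty$. Under a minimum-revenue rule there is a nearly efficient equilibrium of the market in part (a) in which the locals bid enormous amounts, side $G$ bids zero, and the rest bid truthfully. The proof also uses that each bidder bids only on her own bundle. It does not cover bids that attach a premium to unwanted items, which are studied in [5].

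## 4 Multi-Round Auctions

Deployed core-selecting CAs often have several rounds, which can reveal the threshold to the bidders. For finite $H$ the factor $1/H$ remains. The proof is the argument of Mailath and Postlewaite [16], applied to type spaces.

**Theorem 6.** *For every $H\in(1,\infty)$ there is a single-minded market with $n$ bidders, independent values, and spread $H$ with the following property. Consider any mechanism and any equilibrium in which every type has nonnegative expected utility and the outcome always lies in $\mathrm{core}(b)$ for some $b\in\Theta$. Then efficiency is at most $1/H+O(n^{-1/4})$.*

*Proof.* Let $k=n-1$, $\eta=k^{-1/4}$, and $\ell=1/(H-1)$. There are $k$ locals with type spaces $[\ell,\ell+1]$ and values $\ell+\theta_i$, where $\theta_i=0$ with probability $\eta$ and $\theta_i=1$ otherwise. One global conflicts with all of them. Her type space is $\{k\ell+\eta k\}$.

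Since $\ell>0$, either the global wins, or all locals win and pay at least $k\ell+\eta k$ in total. Let $X$ indicate the second event, and let $q=\mathbb E[X]$.

A high local can imitate a low one, so her utility is at least $\mathbb E[X\mid\theta_i=0]$. Hence $\mathbb E[p_i]\le\ell q+\mathbb E[\varphi_iX]$, where
$$\varphi_i=\theta_i-(1-\theta_i)\frac{1-\eta}{\eta}.$$
The $\varphi_i$ are independent, with mean zero and variance at most $1/\eta$. By Cauchy-Schwarz,
$$\eta kq\ \le\ \mathbb E\Big[X\sum_i\varphi_i\Big]\ \le\ \sqrt{qk/\eta},$$
so $q\le\eta$. Expected welfare is at most $k(\ell+2\eta)$, while the optimum is at least $k(\ell+1)(1-\eta)$. The ratio is at most $(1/H+2\eta)/(1-\eta)$. ∎

## 5 Auctions That Approximate the True Core

We now show that most of the loss in Theorem 1 comes from the revealed core constraints, and only a logarithmic factor from private information itself. The auctions in this section are randomized, and their guarantees hold in expectation.

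For finite $H$, let the *random scale* $t$ equal $1$ with probability $1/(1+\ln H)$ and have density $1/((1+\ln H)t)$ on $(1,H]$. Then
$$\mathbb E\big[t\,\mathbf 1\{t\le x\}\big]=\frac{x}{1+\ln H}\qquad\text{for }x\in[1,H].\tag{6}$$

**Theorem 7.** *For arbitrary valuations, there is a distribution over IC and IR auctions whose outcome under truthful bidding is in the $\alpha$-core at every $v\in\Theta$, where*

*(a) $\alpha=1+\ln H$ if the type spaces have spread $H<\infty$;*

*(b) $\alpha=\ln n+O(\log\log n)$ if they are unrestricted.*

*Proof.* (a) Draw the random scale $t$. If $t=1$, run WT. If $t>1$, choose an allocation $S^t$ that attains
$$\Phi(t)=\max_S\sum_i\big(v_i(S_i)-t\,\underline v_i(S_i)\big).$$
Charge bidder $i$ the amount $t\,\underline v_i(S_i^t)$ plus her VCG payment for the net valuations $v_j-t\underline v_j$. This is VCG with bundle reserve prices, so it is IC and IR.

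The function $\Phi$ is piecewise linear, with $\Phi(H)=0$ and $-\Phi'(t)=\sum_i\underline v_i(S_i^t)$ almost everywhere. So revenue at $t>1$ is at least $-t\Phi'(t)$. WT earns at least $\sum_i\underline v_i(S_i^*)\ge w(v)-\Phi(1)$. Therefore
$$(1+\ln H)\,\mathbb E[\mathrm{Rev}]\ \ge\ w(v)-\Phi(1)-\int_1^H\Phi'(t)\,dt=w(v).$$
Utilities are nonnegative, so every coalition's constraint holds.

(b) We follow Micali and Valiant [18]. For $n\ge2$, let
$$K=n(1+\ln n),\qquad\lambda=1+\ln K,\qquad\alpha=\frac{\lambda}{1-n/K}\ge2.$$
Draw $\xi$ equal to $0$ with probability $1/\lambda$, and with density $1/(\lambda\xi)$ on $[1/K,1]$. Let $w_i=w(v_{-i})$, and let $m_i=w(v)-w_i$ be bidder $i$'s VCG utility. If $\xi w_i\le m_i$, she receives her VCG bundle and pays her VCG price plus the fee $\xi w_i$. Otherwise she receives and pays nothing. The fee does not depend on her report, so the auction is IC and IR.

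Her expected payment is at least
$$\big(p_i^{\mathrm{VCG}}+\min\{m_i,w_i\}-w_i/K\big)/\lambda.$$
If $m_i\le w_i$ for all $i$, we sum this and use $p_i^{\mathrm{VCG}}+m_i=v_i(S_i^*)$ to get $\mathbb E[\mathrm{Rev}]\ge w(v)/\alpha$.

Otherwise some bidder $i$ has $m_i>w_i$, and she is always served. If $i\in C$, then $p_i+u_i=v_i(S_i^*)\ge m_i>w(v)/2$. If $i\notin C$, her expected payment alone is at least $w_i/\alpha\ge w(v_C)/\alpha$. ∎

**Theorem 8.** *Both bounds in Theorem 7 are optimal, even for single-minded bidders with independent values and for mechanisms that know the prior. Suppose that in every such market some mechanism has an equilibrium in the ex-ante $\alpha$-core that gives every type nonnegative expected utility. If this holds for all markets of spread $H$, then $\alpha\ge1+\ln H$. If it holds for all markets with $n$ bidders, then $\alpha\ge\ln n-O(\log\log n)$.*

*Proof.* Take $J$ groups of $k$ bidders, where two bidders conflict exactly when they are in different groups. Values lie in $[1,H]$, with $\Pr[v_i\ge x]=1/x$. Each group $C$ has $\mathbb E[w(v_C)]=k(1+\ln H)$.

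Let $\pi_i(x)$ be the probability that bidder $i$ wins when her value is $x$. By Myerson's envelope formula [19], her expected utility is at least $\int_1^H\pi_i(x)\,dx/x$. The expected value she receives equals this integral plus $\pi_i(H)$. So
$$\mathbb E[p_i]\ \le\ \pi_i(H)=H\Pr[v_i=H\text{ and }i\text{ wins}].$$

All winners lie in one group. The expected maximum of $J$ random variables with mean $\mu$ and variance at most $\sigma^2$ is at most $\mu+\sigma\sqrt J$. The variables $H\mathbf 1\{v_i=H\}$ and $v_i$ have variances at most $H$ and $2H$, respectively. With $\varepsilon=\sqrt{JH/k}$, expected revenue is thus at most $k(1+\varepsilon)$, and expected welfare is at most $k(1+\ln H+2\varepsilon)$.

The average of $\mathrm{Rev}+\sum_{i\in C}u_i$ over the groups $C$ equals $(1-1/J)\,\mathrm{Rev}+\text{welfare}/J$. Hence
$$\alpha\ \ge\ \frac{1+\ln H}{1+\varepsilon+(1+\ln H+2\varepsilon)/J}.$$
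Letting $k\to\infty$ and then $J\to\infty$ proves the first claim. For the second, take $J=\lceil\ln^2n\rceil$, $k=\lfloor n/J\rfloor$, and $H=k/J^3$. ∎

The free riding in Theorem 1 is possible because a bidder who reports nearly her weakest type cannot be excluded. Overstating the weakest types restores exclusion. The next statement quantifies the benefit of reserve prices observed by Sano [23]. Exclusion plays a similar role for public goods [20].

**Proposition 9.** *In a single-minded market of spread $H<\infty$, announce the random scale $t$ and require each bidder to withdraw or to bid at least $t\underline v_i$. Apply any core-selecting rule to the bids received. If nobody overbids and every bidder with $v_i\ge t\underline v_i$ participates, the outcome is in the $(1+\ln H)$-core at every $v\in\Theta$.*

*Proof.* Fix $C$. Let $C^*\subseteq C$ be a feasible set of bidders with positive values that attains $w(v_C)$. By (1) and the absence of overbidding,
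$$\mathrm{Rev}+\sum_{i\in C}u_i\ \ge\ w(b_C)\ \ge\ \sum_{i\in C^*}t\,\underline v_i\,\mathbf 1\{t\le v_i/\underline v_i\}.$$
By (6), the right side has expectation $w(v_C)/(1+\ln H)$. ∎

For a bidder who can afford it, placing the minimum bid is never worse than withdrawing. So the participation condition costs her nothing.

## 6 Conclusions and Future Research

We showed that, in equilibria without overbidding, no sealed-bid core-selecting CA can guarantee substantially more welfare than the weakest types already certify. In the worst case the choice of core point matters little, and the quality of the designer's information determines the guarantee. Auctions that may exclude low bidders approximate the true core exponentially better. Theorem 1 is a worst-case result, and it is consistent with good performance in markets where only a few bidders need to cooperate.

Several questions remain. With no information, a logarithmic gap separates Theorem 1 from Proposition 5. For multi-round auctions the optimal dependence on $n$ is unknown. We also do not know how much bids on unwanted items can improve the best equilibrium. Finally, Proposition 9 shows that deliberately incorrect type spaces can outperform correct ones. This suggests that the errors in type spaces discussed in [22] can also serve as a design tool.
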